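# Exact MMOSPA Estimates With Cutoff: Polynomial Time on Lines and Circles, NP-Hard at a Junction

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a known number of scalar targets, the minimum mean optimal sub-pattern assignment (MMOSPA) estimate of a particle distribution is found by sorting and averaging. This rule fails if the OSPA metric keeps its cutoff, if the particles disagree on the number of targets, or if the states are angles. We ask on which one-dimensional state spaces the exact estimate is still tractable, and we settle the question for the orders p = 1 and p = 2. On a line or a circle, the estimate can be computed in time polynomial in both the number of particles and the number of targets, for any cutoff and any cardinalities. The main idea is to assign each unmatched estimate to a gap between two targets, which makes the association problem submodular. On every fixed road network with a junction, the problem with the cutoff as part of the input is NP-hard, even for a known number of targets. We also show that, on lines and circles, systematic resampling rounds fractional estimates of integer total mass without loss on average.**

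***Index Terms*—Target tracking, OSPA distance, MMOSPA estimation, point pattern barycenter, submodular minimization.**

## I. Introduction

Suppose that a particle filter for two targets on a line holds the particle $\{0,10\}$ with weight $0.6$ and the particle $\{10,20\}$ with weight $0.4$. One target is certainly at $10$, and the other is at $0$ or at $20$. Sorting and averaging gives $\{4,14\}$, which misses even the certain target. Under the optimal sub-pattern assignment (OSPA) metric [18] with cutoff $3$, this estimate has mean squared error $9$, the worst possible value. The estimate $\{0,10\}$ achieves $1.8$.

Bearings cause a similar failure without any cutoff. For the equally likely particles $\{10^\circ,180^\circ\}$ and $\{180^\circ,350^\circ\}$, sorting and averaging gives $\{95^\circ,265^\circ\}$ instead of $\{0^\circ,180^\circ\}$.

The minimum mean OSPA (MMOSPA) estimate was introduced in [8]. Baum, Willett, and Hanebeck [3] computed it exactly for a known number of targets and no cutoff. Their general algorithm is exponential in the number of targets. Scalar states, where sorting is optimal, are their only efficient case with many targets. The examples raise the question of whether that case is easy because it is one-dimensional or because the metric was simplified. With a cutoff, an estimate may skip targets in each particle. The task then resembles the median string problem, which is NP-hard [5].

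The same task appears in statistics as the computation of a prototype [16] or barycenter [13] of point patterns. It is treated there with heuristics, and the subproblem of placing one point is studied in [12]. In the plane, it is NP-hard for three patterns [4]. Wasserstein barycenters in fixed Euclidean dimension can be computed in polynomial time [1], and a version with cutoff is a linear program [10]. Both allow fractions of a target. The closest exact result is due to Hajiaghayi *et al.* [9], who solve fault-tolerant $k$-median on a line through an integral linear program. In our terms, they have order one, a given list of candidate sites, and particles in which all targets coincide. To our knowledge, no exact algorithm polynomial in both particles and targets was known for general particles on a line with cutoff, or for order two on a circle.

### A. Contribution

We classify all road networks, i.e., finite connected metric graphs, for the orders $p\in\{1,2\}$ and a cutoff given in the input.

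| State space | Exact MMOSPA estimate | Section |
|---|---|---|
| Line or segment | Polynomial, any cardinalities | IV |
| Circle | Polynomial, any cardinalities | V |
| Any fixed network with a junction | NP-hard, even for equal cardinalities | VII |

The algorithms do not discretize the state. They also apply to the generalized OSPA (GOSPA) metric [15], and hence to the barycenters of [13] and the spike-time prototypes of [16] on these spaces. In addition, we prove that the fractional relaxation with a prescribed number of targets is tight on lines and circles.

The results concern worst-case complexity. The degree of the polynomial is high, and we do not claim real-time performance.

### B. Overview

Section II states the optimization problem, and Section III recalls submodular minimization. Sections IV and V treat the line and the circle. Section VI considers fractional estimates. Section VII proves the hardness result, and Section VIII concludes.

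## II. Problem Description

Single-target states lie in a metric space with distance $\rho$. A multi-object state is a finite multiset of such states. The posterior consists of particles $X^{(1)},\dots,X^{(N_p)}$ with weights $w_i>0$. Particle $i$ has $n_i$ targets, and $M:=\sum_i n_i\ge1$. We fix an order $p\ge1$ and a cutoff $c>0$, and write $z_+:=\max(z,0)$.

*Definition 1 (OSPA):* For $Y=\{y_1,\dots,y_m\}$ and $X=\{x_1,\dots,x_n\}$, let

$$A(Y,X):=\min_{\gamma}\Big\{\sum_{(j,k)\in\gamma}\rho(y_j,x_k)^p+c^p\,(m-|\gamma|)\Big\},\tag{1}$$

where $\gamma$ ranges over all partial matchings between the two index sets. The OSPA distance [18] is given by

$$\mathrm{OSPA}(Y,X)^p=\frac{A(Y,X)+c^p(n-m)_+}{\max(m,n)},\tag{2}$$

and is zero if both sets are empty.

This is the usual definition, since truncating a distance at $c$ has the same effect as leaving the pair unmatched. The GOSPA distance, with its standard parameter value two, is given by $\mathrm{GOSPA}^p=A+c^p(n-m)/2$.

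*Definition 2 (MMOSPA):* An MMOSPA estimate is a multiset $Y$ that minimizes

$$\mathrm{MOSPA}(Y):=\sum_{i=1}^{N_p}w_i\,\mathrm{OSPA}(Y,X^{(i)})^p.$$

The cardinality $m$ of $Y$ may be prescribed or free.

The setting of [3] is $p=2$ and $n_i=m$, with $c$ larger than the diameter of the data.

*Remark 1:* If $m$ is free, it suffices to try $m=0,\dots,M$. For $m>M$, some point of $Y$ is unmatched in all $N_p$ optimal matchings. Deleting it lowers every $A$ by at least $c^p$. This lowers GOSPA. It does not raise OSPA, because $A\le mc^p$ implies $(A-c^p)/(m-1)\le A/m$.

For fixed $m\ge1$, we can drop additive constants and are left with

$$\boxed{\ \min_{|Y|=m}J(Y),\qquad J(Y):=\sum_{i=1}^{N_p}\alpha_i\,A(Y,X^{(i)}).\ }\tag{3}$$

Here $\alpha_i=w_i/\max(m,n_i)$ for OSPA and $\alpha_i=w_i$ for GOSPA. Empty particles only add a constant to (3), so we assume $n_i\ge1$.

## III. Brief Introduction to Submodular Minimization

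Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. Let $\mathcal L$ be a nonempty set of integer vectors defined by bounds and constraints of the form

$$l_a\le s_a\le u_a,\qquad s_b\ge\varphi(s_a),\tag{4}$$

where each constraint has its own nondecreasing function $\varphi$. Such a function commutes with minimum and maximum, so $\mathcal L$ is closed under $\wedge$ and $\vee$. A function $F$ on $\mathcal L$ is *submodular* if

$$F(s\wedge s')+F(s\vee s')\le F(s)+F(s')\quad\text{for all }s,s'\in\mathcal L.$$

*Theorem 1 (Schrijver [17], see also [11]):* A rational-valued submodular function on $\mathcal L$ can be minimized in strongly polynomial time. The number of function evaluations and arithmetic operations is polynomial in $K:=\sum_a(u_a-l_a)$ and the number of constraints.

In [17], this is stated for a family of sets closed under union and intersection. The family is specified by its smallest member and by the smallest member containing each element. The standard translation (see, e.g., [2]) encodes $s$ as the set $\{(a,t):l_a<t\le s_a\}$. The required smallest members are found by raising coordinates as long as a constraint in (4) demands it. An element that forces the violation of an upper bound is discarded.

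## IV. Polynomial-Time Algorithm for the Line

An association usually maps each estimated point to a target index or to the symbol "unmatched". This symbol has no place in the order of the line. We replace it by $n+1$ symbols, one for each gap between targets. This is an ordered version of the view that unmatched mass is newly created mass [14].

*Definition 3 (Slots):* For a particle with targets $x_1\le\dots\le x_n$, put $x_0=-\infty$ and $x_{n+1}=+\infty$. For $s=1,\dots,2n+1$, the *slot* $I(s)$ is

$$I(2k):=\{x_k\},\qquad I(2k+1):=[x_k,x_{k+1}].$$

The cost of assigning $t\in\mathbb R$ to slot $s$ is

$$g(t,s):=\operatorname{dist}(t,I(s))^p+\begin{cases}c^p&s\text{ odd},\\0&s\text{ even}.\end{cases}\tag{5}$$

A sequence $s_1,\dots,s_m$ is *admissible* if

$$s_{j+1}\ge2\lfloor s_j/2\rfloor+1\tag{6}$$

for $1\le j<m$, i.e., if it is nondecreasing and repeats no even slot.

The distance term for odd slots does not occur in OSPA. Its purpose is to make the following exchange inequality true. Lemma 2 will show that it leaves the minimum unchanged.

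*Lemma 1:* If $t\le t'$ and $s\le s'$, then

$$g(t,s)+g(t',s')\le g(t,s')+g(t',s).\tag{7}$$

*Proof:* The terms $c^p$ are the same on both sides. Moreover,

$$\operatorname{dist}(t,[a,b])^p=(a-t)_+^p+(t-b)_+^p,$$

and both endpoints of $I(s)$ are nondecreasing in $s$. Infinite endpoints may be replaced by finite ones beyond $t$, $t'$, and all targets. For convex $\psi$ and $a\le a'$, we have

$$\psi(a-t)+\psi(a'-t')\le\psi(a'-t)+\psi(a-t'),$$

because the arguments on the left lie between those on the right and have the same sum. Apply this with $\psi(z)=z_+^p$ to the left endpoints and with $\psi(z)=(-z)_+^p$ to the right endpoints. □

*Lemma 2:* For all $y_1,\dots,y_m\in\mathbb R$ and every admissible sequence,

$$A(Y,X)\le\sum_{j=1}^m g(y_j,s_j).\tag{8}$$

If $y_1\le\dots\le y_m$, then equality holds for some admissible sequence.

*Proof:* The even slots of an admissible sequence define a partial matching, and every odd slot costs at least $c^p$. This gives (8).

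Now take an optimal matching in (1). Give each matched $y_j$ the slot of its partner, and give each unmatched $y_j$ an odd slot that contains it. The total cost is $A(Y,X)$, and no even slot occurs twice. Whenever $s_j>s_{j+1}$, exchange these two slots. By (7), the cost does not increase. The process ends in a sorted sequence, which is admissible. □

Next, we combine the particles. Let $g_i$ be the cost (5) for particle $i$. Let $\mathcal L$ be the set of $N_p\times m$ matrices $S=(s_{ij})$ whose $i$-th row is admissible for particle $i$. By (6), $\mathcal L$ has the form (4) with $K=2mM$, and it contains the all-ones matrix. The $j$-th column $S_j$ lists the slots of the $j$-th estimated point. Define

$$\boxed{\ G(s):=\min_{t\in\mathbb R}\sum_{i=1}^{N_p}\alpha_i\,g_i(t,s_i),\qquad F(S):=\sum_{j=1}^mG(S_j).\ }\tag{9}$$

Every slot meets the convex hull of the $M$ targets, so the minimum in (9) is attained in that hull.

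*Theorem 2:* For every $p\ge1$, the function $F$ is submodular on $\mathcal L$. If $S$ minimizes $F$ and $t_j$ attains $G(S_j)$, then $\{t_1,\dots,t_m\}$ solves (3).

*Proof:*

*Step 1: Submodularity.* We use the partial minimization argument of Topkis [19]. Let $t$ and $t'$ attain $G(s)$ and $G(s')$. For each $i$,

$$g_i(t\wedge t',s_i\wedge s_i')+g_i(t\vee t',s_i\vee s_i')\le g_i(t,s_i)+g_i(t',s_i').$$

This is an identity if $(t,t')$ and $(s_i,s_i')$ are ordered in the same way, and it is (7) otherwise. Multiplying by $\alpha_i$ and summing gives

$$G(s\wedge s')+G(s\vee s')\le G(s)+G(s').$$

Summing over the columns proves that $F$ is submodular.

*Step 2: Optimality.* Inequality (8) does not require sorted points, so $J(\{t_1,\dots,t_m\})\le F(S)$. Now let $Y$ be any estimate with $m$ points, listed in increasing order. Lemma 2, applied to each particle, gives $S'\in\mathcal L$ with

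$$J(Y)=\sum_j\sum_i\alpha_i\,g_i(y_j,s_{ij}')\ge F(S')\ge F(S).\qquad\square$$

For the first example of Section I, an optimal matrix has the rows $(2,4)$ and $(1,2)$. The estimate $0$ is assigned to the gap $(-\infty,10]$ of the second particle, and $F=0.2\cdot9=1.8$.

**Algorithm 1:** MMOSPA estimate on the line

```
1: Sort the targets of every particle. Set Y_0 := empty set.
2: for m = 1, ..., M do
3:     Compute the weights α_i of (3).
4:     S := a minimizer of F on L               // Theorem 1
5:     Y_m := {t_1, ..., t_m}, where t_j attains G(S_j)
6: end for
7: return the Y_m, 0 ≤ m ≤ M, with the least MOSPA
```

If $m$ is prescribed, only that iteration is run.

*Theorem 3:* Let $p\in\{1,2\}$, and let the states, weights, and cutoff be rational. An exact MMOSPA estimate on a line or segment can be computed in polynomial time. The number of arithmetic operations is polynomial in $N_p$ and $M$, and in $m$ if it is prescribed. The same holds for GOSPA.

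*Proof:* Correctness follows from Theorem 2 and Remark 1. On a segment, choose each $t_j$ in the convex hull of the targets.

The function of $t$ in (9) is convex and has at most $2N_p$ breakpoints. Between them, it is linear for $p=1$ and at most quadratic for $p=2$. Sorting the breakpoints and sweeping over the pieces gives its exact minimum in $\mathcal O(N_p\log(2N_p))$ operations. The minimum and a minimizer are rationals of polynomial length. Hence Theorem 1 applies. □

## V. Angular States

We scale the circle to $\mathbb R/\mathbb Z$ and let $\rho$ be the arc length. That optimal matchings of two sets can be taken to respect the cyclic order is classical [6]. We need a corresponding statement for slots, so that the cyclic shifts of all particles can be optimized together.

Write a particle as $0\le x_1\le\dots\le x_n<1$ and extend it by $x_{k+n}=x_k+1$. Definition 3 then gives slots for all $s\in\mathbb Z$, with

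$$g(t+1,s+2n)=g(t,s).\tag{10}$$

We extend a slot sequence by $s_{j+m}=s_j+2n$ and call it *cyclically admissible* if (6) holds for all $j$. This adds the single constraint $s_1\ge2\lfloor s_m/2\rfloor+1-2n$, which is again of the form (4).

*Lemma 3:* On the circle, (8) holds for all real representatives $y_1,\dots,y_m$ and every cyclically admissible sequence. If $0\le y_1\le\dots\le y_m<1$, then equality holds for such a sequence with entries in $[-2n,4n]$.

*Proof:* The extended sequence takes each even value at most once. Hence the even entries among $s_1,\dots,s_m$ are distinct modulo $2n$ and define a partial matching. The arc length is at most the distance between any two representatives, so (8) follows.

For equality, take an optimal matching. Give each matched $y_j$ the slot of a nearest representative of its partner. Give each unmatched $y_j$ one of the slots $1,3,\dots,2n+1$ that contains it. The cost is $A(Y,X)$, all entries lie in $[-2n,4n]$, and the even entries are distinct modulo $2n$. Now repeat two operations:

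1. Sort the sequence.
2. If $s_m>s_1+2n$, replace $(s_1,s_m)$ by $(s_m-2n,\ s_1+2n)$. Otherwise, stop.

Sorting does not increase the cost, as in Lemma 2. Neither does the second operation, by (10) and by (7) for the points $y_m\le y_1+1$ and the slots $s_1+2n<s_m$.

Both operations preserve the multiset of residues modulo $2n$. The second replaces two entries by two entries strictly between them with the same sum. It therefore keeps all entries in $[-2n,4n]$ and strictly lowers the integer $\sum_js_j^2$. So the process stops with

$$s_1\le\dots\le s_m\le s_1+2n.$$

Since the even entries have distinct residues, this sequence is cyclically admissible. □

*Theorem 4:* Theorem 3 also holds on the circle.

*Proof:* Let $\mathcal L$ consist of the matrices whose $i$-th row is cyclically admissible with entries in $[-2n_i,4n_i]$. This set has the form (4) with $K=6mM$ and contains the all-ones matrix. Define $F$ by (9). Lemma 1 holds for the extended slots, so the proofs of Theorems 2 and 3 apply with Lemma 3 in place of Lemma 2. The resulting points $t_j$ are read modulo one. □

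## VI. Fractional Estimates

Barycenter methods such as [1], [10] optimize over measures, so their output need not be a set of targets. We show that this freedom brings no gain on a line or a circle when the total mass is a prescribed integer $m$.

A measure with finitely many rational masses and total mass $m$ can be written as a multiset $Z=\{z_1,\dots,z_{qm}\}$ in which every point has mass $1/q$. Let $qX$ denote $X$ with every target repeated $q$ times. Since transportation polytopes with integer data are integral, the version of (1) with fractional matchings has the value $A(Z,qX)/q$.

Sort $Z$, using representatives in $[0,1)$ on the circle. Systematic resampling of $Z$ returns, with equal probabilities, one of the estimates

$$Y_r:=\{z_r,z_{r+q},\dots,z_{r+(m-1)q}\},\qquad r=1,\dots,q.$$

*Theorem 5:* On a line or a circle, for all $p\ge1$, $c>0$, and $X$,

$$\sum_{r=1}^qA(Y_r,X)=A(Z,qX).$$

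*Proof:* The claim is trivial for empty $X$. Otherwise, matching $Y_r$ to the $r$-th copy of $X$ proves "$\ge$".

For "$\le$", convert an optimal matching of $Z$ and $qX$ into slots $s_1,\dots,s_{qm}$ of $X$, as in Lemma 2 or 3. The cost is $A(Z,qX)$, and each target of $X$ is used at most $q$ times. Apply the exchange procedure of the respective lemma, which does not depend on these multiplicities. The resulting sequence, extended periodically on the circle, is nondecreasing and takes each even value at most $q$ times.

Consequently, $s_l=s_{l+q}$ is possible only for an odd slot. Each subsequence $s_r,s_{r+q},\dots$ is therefore admissible, or cyclically admissible on the circle. Summing (8) over $r$ completes the proof. □

Thus the average of $J(Y_r)$ equals the fractional cost of $Z$. If $Z$ is optimal, then every $Y_r$ solves (3).

*Remark 2:* For $p=1$, the minimum in (9) is attained at a slot endpoint. One may therefore solve the fractional linear program on the $M$ target locations and resample once. This gives a second exact algorithm.

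*Remark 3:* Take $c\ge1/2$ and $n_i=m$ on the circle. The measures $Z$ are dense among all measures of mass $m$. Hence uniform $m$-point distributions on a circle always have a $p$-Wasserstein barycenter that is itself uniform on $m$ points, counted with multiplicity. For $p\in\{1,2\}$, Theorem 4 computes one.

## VII. Road Networks With a Junction

A *road network* is a finite connected graph with positive rational edge lengths. Targets may lie anywhere on the edges, and $\rho$ is the shortest-path distance. A *junction* is a vertex of degree at least three.

*Theorem 6:* Fix $p\in\{1,2\}$ and a road network with a junction. Given rational particles, weights, a cutoff, and a threshold, it is NP-hard to decide whether the minimum MOSPA is at most the threshold. This holds even if all particles have the same cardinality, whether the estimate must have that cardinality or is free.

*Proof:* We reduce from unweighted maximum cut [7]. Replacing each edge by a path of three edges raises the maximum cut by exactly twice the original number of edges. The new graph has a proper three-coloring, with one color for the old vertices and one for each inner position on the paths. We may thus start from a properly three-colored graph with vertices $1,\dots,n$ and edge set $E\ne\emptyset$.

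*Step 1: Geometry.* Put $\ell:=100n$ and $c:=2n\ell$. Scaling all lengths and the cutoff multiplies MOSPA by a constant, so we may assume that every network edge has length at least $12c$. Choose three legs of length $3c$ leaving the junction, one per color. Distances between their points are measured along the legs.

The *site* $r_v$ of vertex $v$ lies on the leg of its color, at distance $v\ell$ from the junction. We write $r_v+\xi$ for the point $\xi$ farther out. Let $\omega$ be the far end of one leg. All particle points other than $\omega$ will be less than $c$ from the junction, and hence more than $2c$ from $\omega$.

Every particle will have $2n$ targets, and we use $D(Y,X):=2n\,\mathrm{OSPA}(Y,X)^p$. For $\sigma\in\{-1,1\}^n$, let $Y(\sigma)$ consist of the points $r_v+\sigma_v$ and $n$ copies of $\omega$.

*Step 2: Three particles that force a binary choice.* The first particle consists of all $r_v-1$ and $n$ copies of $\omega$. The second consists of all $r_v+1$ and $n$ copies of $\omega$. The third consists of the $2n$ points $r_v\pm3$. Let $H(Y)$ be the sum of their costs $D$, and put $H_0:=nc^p+2^{p+1}n$. Matching within each site and at $\omega$ shows that $H(Y(\sigma))\le H_0$.

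We claim the following for estimates of any cardinality $m$ and for $0\le\delta\le1$:

> If $H(Y)\le H_0+\delta^p$, then $H(Y)\ge H_0$, and $Y$ arises from some $Y(\sigma)$ by moving each point by at most $\delta$.

Choose optimal matchings to the three particles that use only pairs at distance less than $c$. Let $P$ be their total number of pairs, and let $\mu:=\max(m,2n)$. By (2),

$$H(Y)=6nc^p-\frac{2n}{\mu}\Big(Pc^p-\sum_{\text{pairs}}\rho^p\Big).\tag{11}$$

Let $b$ be the number of points of $Y$ at distance less than $c$ from $\omega$, and let $a:=m-b$. These $b$ points can be matched only to $\omega$, and the other points cannot be matched to $\omega$. Therefore

$$P\le2\min(a,n)+2\min(b,n)+a\le2n+(n+b)+a=3n+m.\tag{12}$$

If $m>2n$, then $P/\mu\le1+3n/(2n+1)\le5/2-1/(2n)$. The last bound also holds if $m\le2n$ and $P<5n$. In both cases, (11) gives $H(Y)\ge(n+1)c^p>H_0+1$, which is excluded.

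Hence $m=2n$ and $P=5n$. Equality in (12) forces $a=b=n$. The first two particles are matched completely, and all $a$ points are matched in the third.

By (11), $\sum\rho^p\le2^{p+1}n+1\le9n$, so every pair has length at most $9n$. The first matching then shows that $Y$ consists of points $r_v+\xi_v$ with $|\xi_v|\le10n$ and of $n$ points $z_1,\dots,z_n$ near $\omega$. Sites are at least $100n$ apart, so all partners of $r_v+\xi_v$ belong to site $v$. It follows that

$$H(Y)\ge nc^p+\sum_v\Big(\big||\xi_v|-1\big|^p+(|\xi_v|+1)^p+\big|3-|\xi_v|\big|^p\Big)+2\sum_k\rho(z_k,\omega)^p.$$

By convexity, the last two terms in each bracket sum to at least $2^{p+1}$. Thus

$$H(Y)\ge H_0+\sum_v\big||\xi_v|-1\big|^p+2\sum_k\rho(z_k,\omega)^p,$$

which proves the claim. In particular, $H(Y(\sigma))=H_0$.

*Step 3: One particle per edge.* Let $uv\in E$ with $u<v$. The two sites lie on different legs. Their midpoint $x$ lies on the leg of $v$, at distance $(v-u)\ell/2$ from the junction and $R:=(u+v)\ell/2$ from both sites.

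For a site $r_k$ on another leg than $x$, we have $\rho(r_k,x)-R=(k-u)\ell$. For a site on the same leg, this difference is $(k-v)\ell$ or $-(k+u)\ell$. So for $k\ne u,v$, its absolute value is at least $\ell$.

Let $T$ be the set of all $k$ with $\rho(r_k,x)<R$. The edge particle has $|T|+1$ targets at $x$ and its remaining targets, of which there are more than $n$, at $\omega$. An optimal matching with $Y(\sigma)$ has $n$ pairs at $\omega$ and assigns the copies of $x$ to the $|T|+1$ nearest estimated points. Its cost $D$ is

$$\sum_{k\in T}\rho(r_k+\sigma_k,x)^p+\big(R+\min(\sigma_u,\sigma_v)\big)^p+(n-|T|-1)c^p.$$

With $\Delta:=(R+1)^p-(R-1)^p$, the middle term equals

$$(R-1)^p+\tfrac{\Delta}{4}(1+\sigma_u)(1+\sigma_v).\tag{13}$$

Every function of a single sign is affine. If we give each edge particle the coefficient $4/\Delta$, their total cost is therefore

$$\text{const}+\sum_vh_v\sigma_v+\sum_{uv\in E}\sigma_u\sigma_v$$

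with explicit rational numbers $h_v$.

To cancel $h_v\ne0$, add a particle consisting of $r_v+\operatorname{sgn}h_v$, the other $n-1$ sites, and $n$ copies of $\omega$. Its cost at $Y(\sigma)$ is $n-1+2^{p-1}(1-\sigma_v\operatorname{sgn}h_v)$. Give it the coefficient $|h_v|/2^{p-1}$.

Let $\Lambda(Y)$ be the sum of the costs $D$ of all particles in this step, multiplied by their coefficients. For an explicit constant $\Lambda_0$,

$$\Lambda(Y(\sigma))=\Lambda_0-2\operatorname{cut}(\sigma),$$

where $\operatorname{cut}(\sigma)$ counts the edges whose endpoints have different signs.

*Step 4: Weights.* Let $B$ be $2nc^p$ times the sum of the coefficients in Step 3. Then $B\ge1$ and $0\le\Lambda\le B$. The function $z\mapsto\min(c,z)^p$ on $z\ge0$ has Lipschitz constant $pc^{p-1}\le c^p$. Hence moving every point of $Y(\sigma)$ by at most $\delta:=1/B$ changes $\Lambda$ by at most one.

Put $\varepsilon:=\delta^p/B$ and choose the particle weights so that MOSPA is proportional to $H+\varepsilon\Lambda$. Let $C$ be the size of a maximum cut, and let $V$ be the minimum of $H+\varepsilon\Lambda$. Testing the estimates $Y(\sigma)$ gives

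$$V\le H_0+\varepsilon(\Lambda_0-2C)\le H_0+\delta^p.$$

Since $\Lambda\ge0$, the claim of Step 2 applies to a minimizer. It yields

$$V\ge H_0+\varepsilon(\Lambda_0-2C-1).$$

Therefore, for an integer $\kappa$, we have $C\ge\kappa$ if and only if $V\le H_0+\varepsilon(\Lambda_0-2\kappa)$. The argument is valid both for free $m$ and for $m=2n$. There are at most $3+|E|+n$ particles, and all data are rationals computable in polynomial time. □

A road network without a junction is a segment or a circle. Theorems 3, 4, and 6 thus give the classification.

*Corollary 1:* Let $p\in\{1,2\}$ and assume $\mathrm P\ne\mathrm{NP}$. On a fixed road network, exact MMOSPA estimation with the cutoff as part of the input is possible in polynomial time if and only if the network has no junction.

*Remark 4:* The role of the junction can be seen in (13). For two sites on the same leg, an outward move takes one point toward the midpoint and the other away from it. The product $\sigma_u\sigma_v$ then has a negative coefficient, which leads to a minimum cut problem instead of a maximum cut problem.

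## VIII. Conclusion

For the orders one and two, MMOSPA estimation of scalar targets remains tractable with a cutoff, with an uncertain number of targets, and with angular states. Sorting must then be replaced by submodular minimization over targets and gaps. A single junction makes the problem NP-hard. The reduction relies on the cutoff, so it does not decide the case of road networks with equal cardinalities and no cutoff. Algorithms with a low polynomial degree, and their numerical comparison with the heuristics of [8] and [13], are also left open.
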